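\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\vp}{\varphi}
\newcommand{\Erl}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Erlang's Formula in a Random Environment]{Erlang's Loss Formula in a Fast Oscillatory Random Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Erlang loss system, Cox process, quenched limit, homogenization, persistence.}
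\subjclass[2020]{60K25, 60K37, 60G55, 90B22}

\begin{document}

\begin{abstract}
We study the blocking probability of a Cox$/G/n/n$ system conditional on the path of its arrival intensity. The intensity is modulated by a finite Markov chain on a time scale $\ep$ that is at least polynomially small in $n$. We assume square-root staffing and a bounded Lipschitz service hazard rate. The system starts from the equilibrium of the averaged model and is observed at a fixed positive time. We prove that Erlang's formula is asymptotically exact in probability if and only if $n\ep\log n\to0$. When $n\ep\log n$ is bounded, the formula must be multiplied by the normalized exponential of a half-order integral of the intensity fluctuations. This factor is asymptotically lognormal and does not depend on the service law. When $n\ep$ has a finite positive limit, Erlang's order $n^{-1/2}$ becomes $n^{-\gamma+o(1)}$, where $\gamma>1/2$ is the Mallein--Mi\l o\'s persistence exponent, and the losses concentrate on a polynomially small set of times determined by the environment. When $n\ep\to\infty$, we find the exact logarithmic asymptotics.
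\end{abstract}

\maketitle

\section{Introduction}

One of the main uses of infinite server queues is to predict how often a system with finitely many servers is full. For Poisson arrivals with offered load $a$ and $n$ servers, the prediction is exact in equilibrium. It is Erlang's formula
\begin{equation}\label{eq:erlang}
\Erl(n,a)=\frac{a^n/n!}{\sum_{k=0}^n a^k/k!},
\end{equation}
which holds for every service distribution \cite{Sev}. Under square-root staffing, that is, when $|a-n|=O(\sqrt n)$, it is of order $n^{-1/2}$ \cite{Jag74}.

Arrival intensities are often random and fluctuate quickly. Liu, Honnappa, Tindel and Yip \cite{LHTY} consider infinite server queues whose intensity is of order $\ep^{-\beta}$ and is modulated by a process $Z_{s/\ep}$. They argue for a \emph{quenched} analysis, in which the path of $Z$ is fixed, in addition to the usual \emph{annealed} one. For $\beta<1$ they show that the environment disappears from the quenched diffusion limit. They leave aside the critical case $\beta=1$, where they expect quenched and annealed limits to differ, and they raise the question of how much the quenched viewpoint matters for performance analysis.

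We answer this question for the blocking probability. We keep the fast environment and restrict the system to $n$ servers. The environment is a finite Markov chain, $\ep$ is at least polynomially small in $n$, staffing is of square-root type, and the service hazard rate is bounded and Lipschitz. The system starts from the equilibrium of the averaged model, so that any deviation from \eqref{eq:erlang} is caused by the environment. For fixed $t>0$, let $b(t)$ be the probability, given $Z$, that all servers are busy at time $t$. Our contributions are as follows.

\begin{enumerate}
\item We find the exact range of validity of Erlang's formula: $b(t)/\Erl(n,a)\to1$ in probability if and only if $n\ep\log n\to0$. The environment is negligible on the diffusion scale as soon as $n\ep\to0$, so a diffusion approximation does not detect this threshold.

\item At the threshold we obtain an explicit corrected formula. If the intensity is $a\psi(Z_{s/\ep})$, where $\psi(Z)$ has mean $1$ and asymptotic variance $\sigma^2$, and if $n\ep\log n$ is bounded, then
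\begin{equation}\label{eq:intro}
b(t)=\Erl(n,a)\exp\left\{\sqrt{\frac a\pi}\int_0^t\frac{\psi(Z_{s/\ep})-1}{\sqrt{t-s}}\dd s-\frac{\sigma^2a\ep}{2\pi}\log n+o_\PP(1)\right\}.
\end{equation}
Like \eqref{eq:erlang}, this formula is insensitive to the service distribution.

\item In the critical regime, where $n\ep$ has a finite positive limit, the exponent changes: $b(t)=n^{-\gamma+o_\PP(1)}$ with $\gamma>1/2$. The annealed number of losses remains of order $\sqrt n$. Nearly all of them occur in a set of times of expected measure $O(n^{-c})$ that is determined by the environment.

\item In the supercritical regime $n\ep\to\infty$, we compute $\log b(t)$ to leading order.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Regime & If $n\asymp\ep^{-\beta}$ & Quenched blocking probability\\ \hline
$n\ep\log n\to0$ & $\beta<1$ & $(1+o(1))\,\Erl(n,a)$\\ \hline
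$n\ep\log n\to c\in(0,\infty)$ & -- & $\Erl(n,a)\times{}$lognormal\\ \hline
$n\ep\to c\in(0,\infty)$ & $\beta=1$ & $n^{-\gamma+o(1)}$, $\gamma>1/2$\\ \hline
$n\ep\to\infty$ & $\beta>1$ & $\exp\{-(\sigma^2/8+o(1))\,n\ep\log(1/\ep)\}$\\ \hline
\end{tabular}
\medskip
\caption{Behavior of $b(t)$ under Hypotheses \ref{h:env}--\ref{h:serv}. The second row holds in distribution and the others in probability.}
\end{table}

The proofs have two parts. We first look backward from time $t$ and reduce blocking to a ballot problem for a random walk in a time-dependent environment. For \eqref{eq:intro}, the reduction must be accurate to a factor $1+o(1)$ on an event of vanishing probability, although the occupancy is not Markovian. We achieve this by combining a pathwise stability estimate with a change of measure for a coarse-grained intensity. We then analyze the ballot probability. The main tool is an exact equation for the mean of the killed walk, from which both terms in the exponent of \eqref{eq:intro} arise.

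\subsection{Literature Survey}
Annealed limits for rapidly modulated infinite server queues appear in \cite{ABMTD,HvLM}, and quenched limits in \cite{LHTY0,LHTY}. Approximations for systems of fixed size with rapidly changing rates are developed in \cite{ZHG}. Heavy-traffic approximations for loss systems with non-Poisson input \cite{Whitt} concern the annealed blocking probability, in which extra variability changes the constant in front of $n^{-1/2}$. For a given time-varying intensity, the standard tool is the modified offered load approximation \cite{Jag75,MW}; the effect of the service law is examined in \cite{DMW}. Wang and Chakraborty \cite{WC} obtain fluid limits for $G_t/G/n/n$ systems. Like them, we compare with an infinite server queue that retains the blocked customers. We are not aware of earlier asymptotics for the quenched blocking probability in the present scaling.

Mallein and Mi\l o\'s \cite{MM} proved that a Brownian motion stays above a frozen Brownian wall with a persistence exponent $\gamma>1/2$, and extended this to random walks in i.i.d.\ time-dependent environments. Their theorem is an input to our critical case. Our concentration of losses is a queueing analogue of the singularity of conditional hitting times found by Krylov \cite{Kry} and by Benjamini and Shamov \cite{BS}. The supercritical constant comes from the energy of the Brownian concave majorant, computed by Lifshits and Nikitin \cite{LN} from Groeneboom's description \cite{Gro}. Lognormal limits at logarithmically weak disorder are known for marginally relevant polymer models \cite{CSZ}, where they are proved by chaos expansions. Formula \eqref{eq:intro} is a phenomenon of the same kind.

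\smallskip
\noindent{\bf Notations.}
We put $\ell=\log n$ and take $n$ large. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $t$ and on the data of the model. They do not depend on $n$ or, unless stated otherwise, on the realization of $Z$. An event holds \emph{with high probability} if its probability tends to $1$. A sequence is \emph{negligible} if it is $O(n^{-k})$ for every $k$, and an event holds \emph{with overwhelming probability} if its complement has negligible probability.

\section{Settings and Results}

We write $\PP,\E$ for the annealed law and expectation, and $\PP_Z,\E_Z$ for their versions conditional on $Z$.

\subsection{Assumptions}
The following hypotheses are in force throughout.

\begin{hypothesis}[Random environment]\label{h:env}
The process $(Z_u)_{u\in\mathbb R}$ is a stationary irreducible Markov chain on a finite set. The stationary mean of a function $g$ is denoted by $\bar g$. The function $\psi$ is positive and nonconstant, and $\bar\psi=1$.
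\end{hypothesis}

The asymptotic variance $\sigma^2=2\int_0^\infty\mathrm{Cov}(\psi(Z_0),\psi(Z_u))\dd u$ is then positive and finite.

\begin{hypothesis}[Arrival intensity]\label{h:arr}
Given $Z$, arrivals form a Poisson process on $(0,\infty)$ with intensity $a\psi(Z_{s/\ep})$. Here $a=a_n$ and $\ep=\ep_n$ satisfy $|a-n|\lesssim\sqrt n$ and $0<\ep\le n^{-c_0}$ for some $c_0>0$.
\end{hypothesis}

\begin{hypothesis}[Service times and initial state]\label{h:serv}
There are $n$ servers and no waiting room. Service times are i.i.d.\ with distribution function $G=1-\bar G$ and mean $1$. The hazard rate $h=G'/\bar G$ exists and is bounded and Lipschitz on $[0,\infty)$. The initial number of customers is Poisson with mean $a$, conditioned to be at most $n$. Their ages are i.i.d.\ with density $\bar G$, and their service continues with hazard rate $h$. The initial state, the later service times and the pair (environment, arrivals) are independent.
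\end{hypothesis}

\begin{remark}
Phase-type and lognormal laws are allowed, as are the tails $\bar G(r)=(1+r/(\alpha-1))^{-\alpha}$ with $\alpha>1$. If $\psi$ is replaced by $1$, the system is stationary and its blocking probability equals $\Erl:=\Erl(n,a)$ at all times \cite{Sev}.
\end{remark}

Let $Q(s)$ be the number of busy servers and $L(s)$ the number of customers lost by time $s$. We fix $t>0$ and study
\[
b(t)=\PP_Z\big(Q(t)=n\big),
\]
which is also the quenched probability that an arrival at time $t$ is lost.

\subsection{Different regimes}
Over a short time $r\gg\ep$, the environment contributes a variance of about $a^2\ep\sigma^2r$ to the net input. The Poisson fluctuations of arrivals and departures contribute about $2ar$. We therefore set
\begin{equation}\label{eq:param}
\eta=a\ep,\qquad \ka_n^2=\frac{\sigma^2\eta}{2},\qquad V_n=\frac{\sigma^2\eta}{\pi}\log n .
\end{equation}
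Extending the terminology of \cite{LHTY}, we call the system \emph{subcritical}, \emph{critical} or \emph{supercritical} according as $\eta$ tends to $0$, to a finite positive limit, or to $\infty$. The variance ratio $\ka_n^2$ does not depend on $r$. Since blocking constrains the net input on all scales between $1/n$ and $1$, the effect of the environment accumulates over about $\log n$ scales. This explains the definition of $V_n$.

\subsection{Main Results}

\begin{theorem}[Sharp threshold]\label{t:threshold}
Under Hypotheses \ref{h:env}--\ref{h:serv}, $b(t)/\Erl\to1$ in probability if and only if $n\ep\log n\to0$.
\end{theorem}

This follows from the next three theorems, which have the same hypotheses. Put
\[
I_n=\sqrt{\frac a\pi}\int_0^t\frac{\psi(Z_{s/\ep})-1}{\sqrt{t-s}}\dd s .
\]

\begin{theorem}[Corrected Erlang formula]\label{t:sub}
If $\eta\to0$, then
\begin{equation}\label{eq:main}
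\log\frac{b(t)}{\Erl}=I_n-\frac{V_n}2+o_\PP(1+V_n).
\end{equation}
Moreover, still for $\eta\to0$:
\begin{enumerate}
\item[(i)] If $V_n\to V\in[0,\infty)$, then $\log(b(t)/\Erl)$ converges in law to $\mathcal N(-V/2,V)$.
\item[(ii)] If $V_n\to\infty$, then $V_n^{-1}\log(b(t)/\Erl)\to-1/2$ in probability.
\item[(iii)] If $\eta\le n^{-c_1}$ for some $c_1>0$, then $b(t)/\Erl\to1$ almost surely.
\end{enumerate}
\end{theorem}

For independent standard Brownian motions $B$ and $W$, let
\[
F_u(\ka)=-\log\PP\big(1+B+\ka W\ge0\text{ on }[0,u]\,\big|\,W\big).
\]
By \cite[Theorem 1.1]{MM} there is a finite deterministic function $\gamma$, with $\gamma(\ka)>1/2$ for $\ka\ne0$, such that
\begin{equation}\label{eq:MM}
\lim_{u\to\infty}F_u(\ka)/\log u=\gamma(\ka)\quad\text{almost surely}.
\end{equation}
Each $F_u$ is convex \cite[Lemma 2.6]{MM}, so the convergence is locally uniform in $\ka$.

\begin{theorem}[Critical case]\label{t:crit}
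Suppose that $\ka_n\to\ka\in(0,\infty)$.
\begin{enumerate}
\item[(i)] We have $\log b(t)/\log n\to-\gamma(\ka)$ in probability.
\item[(ii)] We have $\E L(t)\asymp\sqrt n$. There are $c>0$ and sets $\mathcal T_n\subset[0,t]$, determined by $Z$ and of expected Lebesgue measure $O(n^{-c})$, such that the expected number of losses in $[0,t]\setminus\mathcal T_n$ is $o(\sqrt n)$.
\end{enumerate}
Furthermore, $\gamma(\ka)=\frac12+\frac{\ka^2}{\pi}+o(\ka^2)$ as $\ka\to0$.
\end{theorem}

\begin{theorem}[Supercritical case]\label{t:super}
If $\eta\to\infty$, then
\[
\frac{\log b(t)}{\eta\log(1/\ep)}\longrightarrow-\frac{\sigma^2}{8}\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:threshold}]
Sufficiency is Theorem \ref{t:sub}(i) with $V=0$. If $V_n\not\to0$, pass to a subsequence on which $V_n\to V\in(0,\infty]$ and $\eta$ converges in $[0,\infty]$. If $V<\infty$, the ratio has a nondegenerate limit. If $V=\infty$, it tends to $0$ by Theorem \ref{t:sub}(ii), \ref{t:crit}(i) or \ref{t:super}.
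\end{proof}

\begin{remark}
The modified offered load approximation replaces $a$ in \eqref{eq:erlang} by the quenched infinite server mean
\[
a+a\int_0^t\bar G(t-s)\big(\psi(Z_{s/\ep})-1\big)\dd s=a+O_\PP(\sqrt{n\eta}).
\]
It gives $(1+o_\PP(1))\Erl$ in the subcritical regime, and a value of order $n^{-1/2}$ in the critical one. It therefore misses the lognormal factor, and at criticality it is too large by a power of $n$.
\end{remark}

Section \ref{s:red} contains the reduction to a ballot problem. Sections \ref{s:sub}--\ref{s:super} treat the three regimes. Three estimates for deterministic intensities are proved in Appendix \ref{s:app}.

\section{Reduction to a Ballot Problem}\label{s:red}

\subsection{The backward walk}
Let $Z^*_u=Z_{(t/\ep-u)-}$ and $\xi_s=Z^*_{s/\eta}$. Then $Z^*$ is a stationary Markov chain whose law depends on neither $n$ nor $t$. For $|v|\le1/2$ and independent unit Poisson processes $\mathcal P_1,\mathcal P_2$, independent of $Z$, define
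\[
S(s)=\mathcal P_1\Big(\int_0^s\psi(\xi_r)\dd r\Big)-\mathcal P_2\big((1+v)s\big),\qquad
\tau=\inf\{s:S(s)=-1\}.
\]
We write
\[
p(s)=\PP_Z(\tau>s),\qquad w_0(s)=\int_0^s(\psi(\xi_r)-1)\dd r,\qquad w(s)=w_0(s)-vs=\E_ZS(s).
\]
We will use three standard tools.

\smallskip
\noindent\emph{Averaging.} Let $\mathcal L$ be the generator of $Z^*$, let $\chi$ solve $\mathcal L\chi=1-\psi$, and put $\Gamma=\mathcal L(\chi^2)-2\chi\mathcal L\chi$. Then
\begin{equation}\label{eq:mart}
N_s=w_0(s)+\eta\chi(\xi_s)-\eta\chi(\xi_0)
\end{equation}
is a martingale in the filtration of $\xi$. Its jumps are $O(\eta)$, and
\begin{equation}\label{eq:bracket}
\langle N\rangle_s=\eta\int_0^s\Gamma(\xi_r)\dd r,\qquad \bar\Gamma=2\,\overline{\chi(\psi-1)}=\sigma^2 .
\end{equation}
For all $s,x>0$ we have
\begin{equation}\label{eq:conc}
\PP\Big(\sup_{r\le s}|w_0(r)|\ge x\sqrt{\eta s}\Big)\lesssim e^{-cx^2}.
\end{equation}
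Indeed, $|w_0(r)|\lesssim r$, so only $x\lesssim\sqrt{s/\eta}$ matters. The bound is then trivial for $s\le\eta$, and follows from Freedman's inequality for $s\ge\eta$. The same estimate holds from any starting time and in either time direction. Also, covariances of the chain are integrable. Hence for each function $g$ on the state space and each deterministic kernel $k$,
\begin{equation}\label{eq:var}
\E\Big(\int k(s)\big(g(\xi_s)-\bar g\big)\dd s\Big)^2\le C_g\,\eta\int k(s)^2\dd s .
\end{equation}

\noindent\emph{Harris' inequality.} Under $\PP_Z$, two square integrable functionals that increase with the points of $\mathcal P_1$ and decrease with those of $\mathcal P_2$ are positively correlated \cite[Theorem 20.4]{LP}.

\smallskip
\noindent\emph{Change of intensity.} Let $P$ and $P'$ be Poisson laws with finite intensity measures $\mu$ and $(1+\theta)\mu$, where $\theta$ is bounded. For $q>1$, H\"older's inequality gives, for every event $\mathcal A$,
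\begin{equation}\label{eq:renyi}
P'(\mathcal A)\le\big(e^{\mathcal D_q}P(\mathcal A)\big)^{1-1/q},\qquad
\mathcal D_q=\frac1{q-1}\int\big[(1+\theta)^q-1-q\theta\big]\dd\mu .
\end{equation}
Note that $\mathcal D_2=\int\theta^2\dd\mu$, and that $\mathcal D_q\lesssim q\int\theta^2\dd\mu$ if $q\ge2$ and $q|\theta|\le1$.

\begin{lemma}\label{l:block}
For every environment and all $u,x\ge1$,
\[
\PP_Z\big(S-w\ge x\sqrt u\text{ on }[u,2u]\big)\ge e^{-Cx^2}.
\]
\end{lemma}

\begin{proof}
Consider three independent events. The number of up-steps by time $u$ exceeds its mean by at least $(x+2C_1)\sqrt u$. The number of down-steps by time $u$ exceeds its mean by at most $C_1\sqrt u$. The increments of $S-w$ from time $u$ stay above $-C_1\sqrt u$ until time $2u$. For a large constant $C_1$, the last two have probability at least $1/2$ by Kolmogorov's inequality. By Stirling's formula, a Poisson variable of mean $\mu\asymp u$ equals an integer $k\ge\mu$ with probability at least $ck^{-1/2}e^{-(k-\mu)^2/\mu}$. Summing over $\lceil\sqrt u\rceil$ consecutive values of $k$ bounds the probability of the first event below by $e^{-Cx^2}$.
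\end{proof}

\subsection{Loss systems with a given intensity}
Let $Y=n-Q$ be the number of idle servers. Let $A$ count all arrivals and $D$ the service completions. The intensity $R(s)$ of $D$ is the sum of $h(\text{age})$ over the customers in service. As $Y$ is the reflection at zero of $Y(0)+D-A$, we have for $u_0\le s$
\begin{equation}\label{eq:skor}
Y(s)=\max\Big\{Y(u_0)+(D-A)(u_0,s],\ \sup_{u_0\le u\le s}(D-A)(u,s]\Big\}.
\end{equation}
From now on we use the window
\[
\delta=\ell^{-1.2},\qquad T=a\delta .
\]
In the next three lemmas, $P_\vp$ is the law of the system with arrival intensity $a\vp(s)$ on $[0,t]$, where $\vp$ is deterministic and $0\le\vp\le1+\max\psi$. We set
\[
K(\vp)=1+\sqrt n\,\sup_{s\le t}\Big|\int_0^s(\vp-1)\Big| .
\]

\begin{lemma}[Departure rate]\label{l:rate}
We have
\[
E_\vp\sup_{s\le t}Y(s)^2+\sup_{s\le t}E_\vp(R(s)-a)^2\lesssim K(\vp)^2n .
\]
If $K(\vp)\le y\le\sqrt n$, then $P_\vp\big(\sup_{s\le t}|R(s)-a|>Cy\sqrt n\big)\lesssim ne^{-y^2}$.
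\end{lemma}

\begin{lemma}[Stability]\label{l:stab}
Let $r=a\sup_{s\le t}|\int_0^s(\vp-\tilde\vp)|$. The laws $P_\vp$ and $P_{\tilde\vp}$ can be coupled so that $\sup_{s\le t}|Y(s)-\tilde Y(s)|\le C(r+\ell)$ with probability $1-O(1/n)$.
\end{lemma}

\begin{lemma}[Approaching capacity]\label{l:push}
Suppose that $\min\psi\le\vp\le\max\psi$, that $\log\ell\le K\le n^{1/2-c}$ for a fixed $c>0$, and that
\[
\Big|\int_u^{t-\delta}(\vp-1)\Big|\le K\sqrt{\frac{t-u}{n}}\qquad(0\le u\le t-\delta).
\]
Then $P_\vp\big(Y(t-\delta)\le CK\sqrt T\big)\ge\exp(-CK^2\log\ell)$.
\end{lemma}

\subsection{Comparison with the walk}
We now take $\vp(s)=\psi(Z_{s/\ep})$, so that $P_\vp=\PP_Z$. With a large constant $C_*$, put
\[
y=(1+\sqrt\eta)\,\ell^{0.55},\qquad v_n=C_*y/\sqrt n,\qquad e_n=C_*ne^{-y^2}.
\]
By Hypothesis \ref{h:arr}, $v_n\to0$. The sequence $e_n$ is negligible, and
\begin{equation}\label{eq:vT}
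v_n^2T\lesssim(1+\eta)\,\ell^{-0.1}.
\end{equation}
In the rest of the paper $v$ is either $v_n$ or $-v_n$, and statements about the walk hold for both choices. Taking $S$ independent of $Y(t-\delta)$ under $\PP_Z$, define
\[
b^v=\PP_Z\big(\tau>T,\ S(T)\ge Y(t-\delta)\big)\le p(T).
\]

\begin{proposition}\label{p:sandwich}
With overwhelming probability,
\begin{equation}\label{eq:sandwich}
b^{v_n}-e_n\le b(t)\le b^{-v_n}+e_n .
\end{equation}
The same holds, with the same constants, when $t$ is replaced by any time in $[\delta,t]$. With high probability,
\begin{equation}\label{eq:coarse}
b^v\ge p(T)\exp\big(-C(1+\eta)(\log\ell)^3\big).
\end{equation}
\end{proposition}

\begin{proof}
Generate departures from a unit Poisson measure on $(0,t]\times[0,\infty)$, independent of $Z$, $A$ and the initial state. At a point $(s,x)$, divide $[0,R(s-)]$ among the customers according to their hazard rates, and remove the customer, if any, whose interval contains $x$. Let $D^v$ count the points with $x\le a(1+v)$.

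By \eqref{eq:conc}, $K(\vp)\le y$ with overwhelming probability. For such environments, Lemma \ref{l:rate} shows that $D^{-v_n}\le D\le D^{v_n}$ as measures, outside an event of $\PP_Z$-probability at most $e_n$. By \eqref{eq:skor}, $Y(t)=0$ exactly when
\[
(A-D)(u,t]\ge0\text{ for all }u\in[t-\delta,t]\quad\text{and}\quad(A-D)(t-\delta,t]\ge Y(t-\delta).
\]
The right-continuous version of $s\mapsto(A-D^v)(t-s/a,t]$, $s\le T$, has the quenched law of $S$ and is independent of $Y(t-\delta)$. This proves \eqref{eq:sandwich}, and the argument applies at every time in $[\delta,t]$.

Let $K=(1+\sqrt\eta)\log\ell$. By \eqref{eq:conc} on $O(\log\ell)$ dyadic scales, the hypothesis of Lemma \ref{l:push} holds with high probability. So does $|w(T)|\le K\sqrt T$, by \eqref{eq:conc} and \eqref{eq:vT}. Independence and Harris' inequality give
\[
b^v\ge p(T)\,\PP_Z\big(S(T)\ge CK\sqrt T\big)\,\PP_Z\big(Y(t-\delta)\le CK\sqrt T\big).
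\]
Lemmas \ref{l:block} and \ref{l:push} now yield \eqref{eq:coarse}.
\end{proof}

Near the threshold we need the law of $Y(t-\delta)$ on the scale $\sqrt T=o(\sqrt n)$, with relative error $o(1)$.

\begin{proposition}\label{p:fine}
Suppose that $\eta\le\ell^{-0.9}$. With high probability, for all $x\ge0$,
\begin{equation}\label{eq:fine}
\big|\PP_Z(Y(t-\delta)<x)-\Erl x\big|\le o(1)\,\Erl\,(x+\sqrt T)+C\,\Erl\,x^2/\sqrt n,
\end{equation}
where $o(1)$ is deterministic and independent of $x$. If $\eta\le n^{-c_1}$, this holds with overwhelming probability.
\end{proposition}

\begin{proof}
Under $P_1$ the system is stationary, so
\[
P_1\big(Y(t-\delta)=j\big)=\Erl\prod_{0\le i<j}\frac{n-i}a,\qquad0\le j\le n.
\]
The product is bounded, and it equals $1+O(j/\sqrt n)$ for $j\le\sqrt n$. Hence, for all $x\ge0$,
\begin{equation}\label{eq:P1}
P_1\big(Y(t-\delta)<x\big)=\Erl\big(x+O(1)+O(x^2/\sqrt n)\big).
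\end{equation}

Divide $[0,t]$ into $\lceil\ell^{1/2}\rceil$ equal intervals, and let $\tilde\vp$ equal the average of $\vp$ on each of them. Consider the event that every integral of $\vp-1$ over an initial segment of one of these intervals is at most $n^{-1/2}\ell^{-0.66}$ in absolute value. By \eqref{eq:conc}, it fails with probability at most $C\ell^{1/2}\exp(-c\ell^{-0.82}/\eta)$. This tends to zero, and it is negligible if $\eta\le n^{-c_1}$. On this event,
\[
a\sup_{s\le t}\Big|\int_0^s(\vp-\tilde\vp)\Big|\lesssim\sqrt n\,\ell^{-0.66}=o(\sqrt T),\qquad
\sup|\tilde\vp-1|\lesssim n^{-1/2}\ell^{-0.16}.
\]

Apply \eqref{eq:renyi} to $P_1$ and $P_{\tilde\vp}$, in both directions, with $q=\ell^{0.1}$. Then $\mathcal D_q\lesssim\ell^{-0.22}$. Also $z^{1-1/q}\le\ell^{2/q}(z+\ell^{-2})$ for $z\ge0$, and $\ell^{2/q}\to1$. Thus, uniformly over events $\mathcal A$,
\[
P_{\tilde\vp}(\mathcal A)=(1+o(1))P_1(\mathcal A)+O(\ell^{-2}).
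\]
By Lemma \ref{l:stab}, $P_\vp(Y(t-\delta)<x)$ lies between the two values $P_{\tilde\vp}(Y(t-\delta)<x\pm o(\sqrt T))\pm O(1/n)$. Since $\Erl\sqrt T\asymp\ell^{-0.6}$, combining these estimates with \eqref{eq:P1} proves \eqref{eq:fine}.
\end{proof}

\section{Subcritical Analysis}\label{s:sub}

In this section $\eta\to0$, so $v^2T\to0$ by \eqref{eq:vT}. Put $X=1+S$, which equals zero at time $\tau$, and define
\[
m(s)=\E_Z[X_s\mid\tau>s]\ge1,\qquad M(s)=p(s)m(s)=\E_ZX_{s\wedge\tau}.
\]
Since $X-w$ is a $\PP_Z$-martingale, optional stopping gives
\begin{equation}\label{eq:exact}
M(s)=1+\int_0^sp(r)\dd w(r),\qquad\text{and hence}\qquad\log M(s)=\int_0^s\frac{\mathrm dw(r)}{m(r)} .
\end{equation}
We first show that $m(s)$ is close to $\sqrt{\pi s}$, and then expand the last integral.

\subsection{The conditioned walk}

\begin{lemma}\label{l:mom}
For every environment and every $s\ge0$,
\begin{equation}\label{eq:mlow}
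m(s)\ge c\sqrt{1+s}\,\exp\big(-Cw(s)^2/(1+s)\big).
\end{equation}
If $s\ge2$ and
\begin{equation}\label{eq:wall}
|w(r)|\le\sqrt r\,\big(1+\log(s/r)\big)\qquad(1\le r\le s),
\end{equation}
then $m(s)\gtrsim\sqrt s$ and $\E_Z[X_s^2\mid\tau>s]\lesssim s$.
\end{lemma}

\begin{proof}
For $s\le1$, \eqref{eq:mlow} follows from $m\ge1$. For $s\ge1$, Harris' inequality gives $m(s)\ge\E_ZX_s^+\ge\sqrt s\,\PP_Z(S(s)\ge\sqrt s)$, and Lemma \ref{l:block} applies.

Assume \eqref{eq:wall}. Only the second moment bound remains to be proved. Let $s_j=2^{-j}s$ for $0\le j\le J$, where $1\le s_J<2$, and let $s_{J+1}=0$. The event $\{S\ge0\text{ on }[s_{j+1},s_j]\}$ has probability at least $e^{-C(1+j)^2}$. For $j<J$ this is Lemma \ref{l:block}, and for $j=J$ we forbid down-steps. By Harris' inequality,
\[
p(s_{j+1})/p(s)\le e^{C(1+j)^3}.
\]
The increment $\Delta_j=S(s_j)-S(s_{j+1})$ is independent of $\{\tau>s_{j+1}\}$. For $k\ge2$ its $L^k(\PP_Z)$ norm is at most $C(k+j)\sqrt{s_j}$. Taking $k=2(1+j)^3$, we obtain
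\[
\E_Z[\Delta_j^2\mid\tau>s]^{1/2}\le\Big(\frac{p(s_{j+1})}{p(s)}\,\E_Z|\Delta_j|^k\Big)^{1/k}\lesssim(1+j)^32^{-j/2}\sqrt s .
\]
Summing over $j$ completes the proof.
\end{proof}

For any deterministic sequence $s\in[2,T]$, condition \eqref{eq:wall} holds with high probability. Indeed, $|v|r=o(\sqrt r)$ uniformly for $r\le T$, and \eqref{eq:conc} bounds the probability of failure by $C\sum_{j\ge0}e^{-c(1+j)^2/\eta}$.

\begin{lemma}\label{l:meander}
If $s=s_n\to\infty$ and $s\le T$, then $m(s)/\sqrt{\pi s}\to1$ in probability.
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1/2)$ and let $u=\lambda s$. With high probability, \eqref{eq:wall} holds at both $u$ and $s$, and $\sup_{r\le s}|w(r)|\le o(1)\sqrt s$ with a deterministic $o(1)$. Fix a sequence of such environments. By the invariance principle for Poisson processes, $(S(u+sr)-S(u))/\sqrt{2s}$, $0\le r\le1-\lambda$, converges to a standard Brownian motion $B$. For bounded Lipschitz $g$ and $z\ge0$, put
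\[
\Psi_g(z)=\E\big[g(z+B_{1-\lambda});\ z+B>0\text{ on }[0,1-\lambda]\big].
\]
The corresponding expectations for the walk converge to $\Psi_g(z)$ uniformly in $z$, because the minimum of $B$ has a bounded density. The Markov property therefore gives
\begin{equation}\label{eq:markov}
\E_Z\big[g(X_s/\sqrt{2s})\one_{\{\tau>s\}}\,\big|\,\tau>u\big]=\E_Z\big[\Psi_g(X_u/\sqrt{2s})\,\big|\,\tau>u\big]+o(1).
\end{equation}
Let $\varrho$ have density $xe^{-x^2/2}$ on $(0,\infty)$. By the reflection principle and Taylor's formula,
\[
\Psi_g(z)=z\sqrt{\frac{2}{\pi(1-\lambda)}}\;\E g\big(\sqrt{1-\lambda}\,\varrho\big)+O(z^2\|g\|_\infty),
\]
uniformly in $\lambda$ and $z$. By Lemma \ref{l:mom}, given $\tau>u$, the variable $X_u/\sqrt{2s}$ has mean at least $c\sqrt\lambda$ and second moment at most $C\lambda$. Dividing \eqref{eq:markov} by the same identity for $g=1$, we obtain, for small $\lambda$,
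\[
\E_Z\big[g(X_s/\sqrt{2s})\mid\tau>s\big]=\E g(\varrho)+O_g(\sqrt\lambda)+o(1).
\]
Take $g(x)=\min(x^+,k)$. By the second moment bound at time $s$, the truncation changes the conditional mean by $O(1/k)$. Let $n\to\infty$, then $\lambda\to0$, then $k\to\infty$, and use $\E\varrho=\sqrt{\pi/2}$.
\end{proof}

\subsection{Expansion of the killed mean}

\begin{proposition}\label{p:logM}
We have $\log M(T)=I_n-V_n/2+o_\PP(1+V_n)$ and $I_n=O_\PP(1+\sqrt{V_n})$. If $V_n\to V<\infty$, then $I_n$ converges in law to $\mathcal N(0,V)$.
\end{proposition}

\begin{proof}
Let $f=1/m$ and $f_0(s)=(\pi(1+s))^{-1/2}$. Note that $\log T\sim\ell$.

\smallskip
\noindent\emph{Step 1: Averaging.}
By \eqref{eq:mlow}, \eqref{eq:conc} and $\eta\to0$, the variables $(1+s)f(s)^2$ are bounded in $L^2(\PP)$, uniformly for $s\le T$ and large $n$. Together with Lemma \ref{l:meander}, this shows that $\E|(1+s)f(s)^2-1/\pi|$ is bounded on $[0,T]$ and tends to zero uniformly on $[\ell,T]$. Hence
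\begin{equation}\label{eq:L1}
\E\int_0^T|f^2-f_0^2|\dd s=o(\ell).
\end{equation}
Using \eqref{eq:var} with $k=f_0^2$, we deduce that, for every function $g$ on the state space,
\begin{equation}\label{eq:avg}
\int_0^Tg(\xi_s)f(s)^2\dd s=\frac{\bar g}{\pi}\,\ell+o_\PP(\ell).
\end{equation}

\noindent\emph{Step 2: The second-order term.}
The process $f=p/M$ is absolutely continuous, bounded by $1$, and adapted to $\xi$. Let $\nu=-p'/p\ge0$. By \eqref{eq:exact},
\[
f'=-\nu f-w'f^2 .
\]
Since $w'=\psi(\xi)-1-v$, integration and \eqref{eq:avg} give
\[
0\le\int_0^T\nu f\dd s=f(0)-f(T)-\int_0^Tw'f^2\dd s=o_\PP(\ell).
\]
As $\chi$ is bounded, \eqref{eq:avg} and \eqref{eq:bracket} then yield
\[
\int_0^T\chi(\xi_s)f'(s)\dd s=-\int_0^T\chi(\xi_s)w'(s)f(s)^2\dd s+o_\PP(\ell)=-\frac{\sigma^2}{2\pi}\,\ell+o_\PP(\ell).
\]
Also $|v|\,\E\int_0^Tf\dd s\lesssim|v|\sqrt T\to0$. Substituting \eqref{eq:mart} into \eqref{eq:exact} and integrating by parts, we find
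\begin{align*}
\log M(T)&=\int_0^Tf\dd N+\eta\int_0^T\chi(\xi_s)f'(s)\dd s-v\int_0^Tf\dd s+O(\eta)\\
&=\int_0^Tf\dd N-\frac{V_n}2+o_\PP(1+V_n).
\end{align*}

\noindent\emph{Step 3: The martingale term.}
Let $\hat I_n=\int_0^Tf_0\dd N$. Since $(f-f_0)^2\le|f^2-f_0^2|$, equations \eqref{eq:bracket} and \eqref{eq:L1} give $\E(\int_0^Tf\dd N-\hat I_n)^2=o(V_n)$. An integration by parts and a change of variables give, respectively,
\[
\hat I_n=\int_0^Tf_0\dd w_0+O(\eta),\qquad I_n=\int_0^{at}\frac{\mathrm dw_0(s)}{\sqrt{\pi s}} .
\]
The interval $[0,\eta]$ contributes $O(\sqrt\eta)$ to both integrals. By \eqref{eq:var}, the rest of their difference has second moment at most
\[
C\eta\big(1+\log(1/\eta)+\log(t/\delta)\big)=o(1+V_n).
\]
Thus $I_n-\hat I_n=o_\PP(1+\sqrt{V_n})$, which proves the expansion. Finally, the martingale defining $\hat I_n$ has jumps $O(\eta)$, and its terminal bracket is $(1+o_\PP(1))V_n$ by \eqref{eq:var}. The remaining assertions follow from $\E\hat I_n^2\lesssim V_n$ and the martingale central limit theorem.
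\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sub}]
By passing to subsequences, it suffices to treat two cases. Suppose first that $\eta\le\ell^{-0.9}$. With high probability, \eqref{eq:fine} holds and \eqref{eq:wall} holds at $s=T$. Integrate \eqref{eq:fine} against the law of $X_T$ given $\tau>T$. By Lemma \ref{l:mom} and $T=o(n)$,
\begin{equation}\label{eq:bM}
b^v=\Erl\,p(T)\big(m(T)+o(\sqrt T)+O(T/\sqrt n)\big)=(1+o(1))\,\Erl\,M(T).
\end{equation}
Suppose next that $\eta>\ell^{-0.9}$, so that $V_n\gtrsim\ell^{0.1}$. Lemma \ref{l:meander} gives $\log(\Erl\,m(T))=O_\PP(\log\ell)$. Hence \eqref{eq:coarse} and $b^v\le p(T)$ give
\[
\log(b^v/\Erl)=\log M(T)+O_\PP\big((\log\ell)^3\big)=\log M(T)+o_\PP(V_n).
\]
In both cases Proposition \ref{p:logM} proves \eqref{eq:main} with $b^v$ in place of $b(t)$, for $v=\pm v_n$. Since $V_n=o(\ell)$, we have $b^v\ge1/n$ with high probability, so $e_n$ can be discarded in \eqref{eq:sandwich}. This proves \eqref{eq:main}, and (i) and (ii) follow from Proposition \ref{p:logM}.

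For (iii), by \eqref{eq:conc}, with overwhelming probability
\[
|w_0(r)|\le n^{-c_1/4}\sqrt{1+r}\qquad(0\le r\le T).
\]
Thus \eqref{eq:sandwich} and \eqref{eq:bM} hold with overwhelming probability. On the event just displayed, \eqref{eq:mlow} gives $p(r)\lesssim M^*/\sqrt{1+r}$, where $M^*=\sup_{r\le T}M(r)$. As $p$ is nonincreasing, two integrations by parts in \eqref{eq:exact} give, for $s\le T$,
\[
|M(s)-1|\le n^{-c_1/4}\Big(1+\int_0^s\frac{p(r)\dd r}{2\sqrt{1+r}}\Big)+|v|\int_0^sp(r)\dd r
\lesssim\big(n^{-c_1/4}\ell+|v|\sqrt T\big)M^*.
\]
It follows that $M(T)=1+o(1)$ on this event. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Critical Analysis}\label{s:crit}

We use two strong approximations. The first is the Koml\'os--Major--Tusn\'ady theorem \cite{KMT} for $\mathcal P_i(u)-u$. The second is the theorem of Merlev\`ede and Rio \cite{MR} for bounded additive functionals of geometrically ergodic chains. We apply it to $(Z^*_k,\int_{k-1}^k\psi(Z^*_r)\dd r)$, which is uniformly ergodic and has an atom, in order to approximate $\sigma^{-1}\int_0^u(\psi(Z_r^*)-1)\dd r$. In each case, on an enlarged space, the uniform distance on $[0,u]$ to a standard Brownian motion exceeds $C\log(2+u)+x$ with probability at most $Ce^{-cx}$. We count the Brownian motion coupled to $Z^*$ as part of the environment.

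We also need a standard Gaussian shift inequality. Let $g(0)=0$ and $\|g\|^2=\int_0^Tg'(s)^2\dd s$. For every set of paths $\mathcal A$ of positive Wiener measure,
\begin{equation}\label{eq:shift}
\Big|\sqrt{-\log\PP(B+g\in\mathcal A)}-\sqrt{-\log\PP(B\in\mathcal A)}\Big|\le\|g\|/\sqrt2 .
\end{equation}
Indeed, by the Cameron--Martin formula, the inequality in \eqref{eq:renyi} holds in both directions with $\mathcal D_q=q\|g\|^2/2$. Optimizing in $q$ gives \eqref{eq:shift}.

\begin{proof}[Proof of Theorem \ref{t:crit}]
\emph{Step 1: Coupling.}
After Brownian rescaling, there is a Brownian motion $W$ such that, with overwhelming probability,
\[
|w_0(s)-\sqrt2\,\ka_nW_s|\le\ell^2,\qquad|w_0(s)|\le\ell\sqrt{1+s}\qquad(s\le T).
\]
There are also Brownian motions $B^1,B^2$, independent of each other and of the environment, such that, with overwhelming probability,
\[
|\mathcal P_i(u)-u-B^i_u|\le\ell^2,\qquad|B^i_u-B^i_{u'}|\le\ell\sqrt{1+|u-u'|}\qquad(u,u'\le CT).
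\]
Put $B=(B^1-B^2)/\sqrt2$ and $s_0=\ell^8$. Since $v^2T\to0$, on these events we have, for $s\le T$,
\[
|S(s)-\sqrt2(B_s+\ka_nW_s)|\le C\ell^2(1+s)^{1/4}+|v|s\le\sqrt2\,\Theta(s),
\]
where $\Theta(s)=C\sqrt{s_0}\,(1+s/s_0)^{1/4}+|v|s$. Let $\tilde\Theta$ equal $\Theta+\Theta(0)$ on $[s_0,T]$, vanish at $0$, and be linear in between. Then $\|\Theta-\Theta(0)\|$ and $\|\tilde\Theta\|$ are bounded. Define
\[
F=-\log\PP\big(\Theta(0)+B+\ka_nW\ge0\text{ on }[0,T]\,\big|\,W\big).
\]
By scaling, $F$ has the law of $F_u(\ka_n)$ with $u=T/\Theta(0)^2$. Therefore $F/\ell\to\gamma(\ka)$ in probability, by \eqref{eq:MM}.

\smallskip
\noindent\emph{Step 2: The exponent.}
On the coupling events, $\tau>T$ implies $\Theta+B+\ka_nW\ge0$ on $[0,T]$. Conversely, if $\Theta(0)+B+\ka_nW\ge\tilde\Theta$ on $[0,T]$, then $S\ge0$ on $[s_0,T]$. By \eqref{eq:shift}, there is a negligible sequence $e'_n$ such that, with overwhelming probability,
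\begin{equation}\label{eq:pF}
p(T)\le e^{-(\sqrt F-C)_+^2}+e_n',\qquad
\PP_Z(S\ge0\text{ on }[s_0,T])\ge e^{-(\sqrt F+C)^2}-e_n' .
\end{equation}
With high probability, $|w(s)|\le\sqrt s\log\ell$ on $[1,2s_0]$. Forbid down-steps on $[0,1]$, apply Lemma \ref{l:block} on $O(\log\ell)$ dyadic intervals, and use Harris' inequality. This gives
\[
p(T)\ge e^{-C(\log\ell)^3}\,\PP_Z(S\ge0\text{ on }[s_0,T]).
\]
Hence $\ell^{-1}\log p(T)\to-\gamma(\ka)$ in probability, and Proposition \ref{p:sandwich} proves (i).

\smallskip
\noindent\emph{Step 3: The number of losses.}
We have $L(s)\le\sup_{u\le s}(A-D)(0,u]$. The process $A-D$ is the sum of a martingale whose bracket grows at rate $O(n)$, the integral of $a(\vp-1)$, and the integral of $a-R$. Doob's inequality, \eqref{eq:conc} and Lemma \ref{l:rate} give
\begin{equation}\label{eq:EL}
\E L(s)\lesssim\sqrt{ns}\qquad(s\le t).
\end{equation}
For a lower bound, let $Q_\infty(t)$ be the occupancy when no customer is rejected. Then $L(t)\ge Q_\infty(t)-n$. With probability at least $1/2$ we have $K(\vp)\le C$. For such environments, the later arrivals contribute to $Q_\infty(t)$ a Poisson variable of mean $a\int_0^t\bar G+O(\sqrt n)$. Independently, the initial customers contribute at least $a\int_t^\infty\bar G-C\sqrt n$ with probability at least $1/2$. So $\PP(Q_\infty(t)\ge n+\sqrt n)\ge c$, and $\E L(t)\asymp\sqrt n$.

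\smallskip
\noindent\emph{Step 4: Concentration of the losses.}
Let $\zeta=(\gamma(\ka)-1/2)/2>0$ and
\[
\mathcal T_n=\{s\in[\delta,t]:b(s)\ge n^{-1/2-\zeta}\}.
\]
The quenched mean loss rate at time $s$ is $a\vp(s)b(s)$. By \eqref{eq:EL}, the expected number of losses in $[0,t]\setminus\mathcal T_n$ is $O(\sqrt{n\delta}+n^{1/2-\zeta})=o(\sqrt n)$.

Apply \eqref{eq:sandwich} and \eqref{eq:pF} at a time $s\in[\delta,t]$. Outside an event of negligible probability, uniformly in $s$, the condition $s\in\mathcal T_n$ forces $\sqrt F\le\sqrt{(1/2+\zeta)\ell}+C$. This is below the median of $\sqrt F$ by at least $c\sqrt\ell$. By \eqref{eq:shift}, $\sqrt F$ is a Lipschitz function of $W$ for the Cameron--Martin norm, with constant $\ka_n/\sqrt2$. Gaussian concentration \cite{Bor} gives $\PP(s\in\mathcal T_n)\lesssim n^{-c}$. Integration in $s$ proves (ii).

\smallskip
\noindent\emph{Step 5: Small $\ka$.}
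Let $0<\ka^{(j)}\to0$. By (i), we can choose an increasing sequence $n_j$ with $(\ka^{(j)})^2\log n_j\ge j$ such that the system with $n=n_j$ and $\ka_n=\ka^{(j)}$ satisfies
\[
\PP\Big(\Big|\frac{\log(b(t)/\Erl)}{\log n_j}+\gamma(\ka^{(j)})-\frac12\Big|>\frac{(\ka^{(j)})^2}{j}\Big)\le\frac1j .
\]
Theorem \ref{t:sub}(ii) applies along this sequence, with $V_{n_j}/2=(\ka^{(j)})^2\log n_j/\pi$. Hence $(\gamma(\ka^{(j)})-1/2)/(\ka^{(j)})^2\to1/\pi$.
\end{proof}

\section{Supercritical Analysis}\label{s:super}

\begin{proof}[Proof of Theorem \ref{t:super}]
Let $U=T/\eta=\delta/\ep$. Then $\log U\sim\log(1/\ep)\asymp\ell$, and $v^2U\to0$ by \eqref{eq:vT}. We have $e_n\le\exp(-\eta\ell^{1.1}/2)$, and the exponent in \eqref{eq:coarse} is $o(\eta\ell)$. By Proposition \ref{p:sandwich}, it is therefore enough to prove that
\begin{equation}\label{eq:supergoal}
\eta^{-1}\log p(T)=-\frac{\sigma^2}8\log U+o_\PP(\ell).
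\end{equation}
In the time variable $u=s/\eta\in[0,U]$, the walk steps up at rate $\eta\psi(Z^*_u)$ and down at rate $\eta(1+v)$. Statement \eqref{eq:supergoal} depends only on the law of $Z^*$, so we use one copy of $Z^*$ for all $n$. Constants may now depend on its realization. In integrals we abbreviate $\psi(Z^*_u)$ to $\psi$.

By \cite{MR}, almost surely
\[
x(u):=-\int_0^u(\psi-1)=\sigma W_u+O(\log(2+u))
\]
for a Brownian motion $W$. Let $\mathcal K$ be the least concave majorant of $\sigma W$ on $[0,\infty)$, and let $k>0$ be its right derivative. The law of the iterated logarithm gives $|x(u)|+\mathcal K(u)\lesssim u^{0.6}$, and hence $k(u)\lesssim u^{-0.4}$, for $u\ge1$. By \cite[Theorem 5]{LN}, almost surely
\begin{equation}\label{eq:energy}
\int_1^Uk(u)^2\dd u\sim\frac{\sigma^2}2\log U .
\end{equation}
That theorem concerns the majorant started from a positive height, which agrees with $\mathcal K$ after a finite time. Let $u_0=\sqrt\ell$. Then \eqref{eq:energy} also holds with lower limit $u_0$.

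\smallskip
\noindent\emph{Upper bound.}
We integrate by parts against a decreasing tilt, a device also used in \cite{Kry}. Let $\theta(u)=k(u\vee u_0)/2$ and $g=e^\theta-1$. Both are nonincreasing and tend to zero uniformly as $n\to\infty$. On $\{\tau>T\}$ we have $\int_0^U\theta(u)\dd S(\eta u)\ge0$. The exponential Markov inequality gives
\[
\eta^{-1}\log p(T)\le-\int_0^Ug\dd x+\int_0^U(e^\theta+e^{-\theta}-2)\dd u+|v|\int_0^U\theta\dd u .
\]
The second term is $(\sigma^2/8+o(1))\log U$. The third is $o(\ell)$ by the Cauchy--Schwarz inequality. The first equals
\[
-\int_0^Ugk\dd u+g(U)\big(\mathcal K(U)-x(U)\big)+\int_{(0,U]}(\mathcal K-x)\dd(-g).
\]
Here $\int_0^Ugk\dd u\ge(\sigma^2/4+o(1))\log U$. The boundary term is $O_\PP(1)$ by Brownian scaling. The measure $\mathrm d(-g)$ is carried by $\{\mathcal K=\sigma W\}$, so the last integral is $O(g(0)\ell)=o(\ell)$. This proves the upper bound in \eqref{eq:supergoal}.

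\smallskip
\noindent\emph{Lower bound.}
Fix $\zeta>0$ and $q>1$. Now let $\theta(u)=(k(u)/2+\zeta u^{-1/2})\one_{\{u\ge u_1\}}$, where $u_1\ge1$ does not depend on $n$ and is so large that $\theta\le1/2$. Let $P'$ be the law obtained by multiplying the up-rate by $1+\theta$ and the down-rate by $1-\theta$. The function $\theta$ is nonincreasing on $[u_1,\infty)$ and is $O(u^{-0.4})$. Using integration by parts for the first two estimates, we have, for $u\ge1$,
\[
\int_0^u\theta(\psi-1)=O(u^{0.2}),\qquad\int_0^u\theta^2(\psi-1)=O(1),\qquad\int_0^u\theta^3=O(1).
\]
For $u_0\le u\le U$, the $P'$-mean of $S(\eta u)/\eta$ is therefore
\[
-x(u)-vu+\int_0^u\theta(\psi+1+v)=\mathcal K(u)-x(u)+4\zeta\sqrt u+O(u^{0.2}+|v|u)\ge\zeta\sqrt u .
\]
The variance of $S(\eta u)$ is $O(\eta u)$, and $\eta\to\infty$. By Kolmogorov's inequality, on each dyadic subinterval of $[u_0,U]$ the walk is nonnegative with $P'$-probability at least $1/2$. Forbidding down-steps before $u_0$ and using Harris' inequality, we get
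\[
P'(\tau>T)\ge\exp(-C\eta u_0-C\ell)=\exp(-o(\eta\ell)).
\]
In \eqref{eq:renyi} we have, by \eqref{eq:energy} and Minkowski's inequality,
\[
\mathcal D_q=\frac{q\eta}2\int_0^U\theta^2(\psi+1+v)+O(\eta)\le q\eta\Big(\frac{\sigma}{\sqrt8}+\zeta+o(1)\Big)^2\log U .
\]
Thus $\log p(T)\ge-\mathcal D_q-o(\eta\ell)$. Letting $q\downarrow1$ and $\zeta\downarrow0$ proves \eqref{eq:supergoal}.
\end{proof}

\section{Summary and Future Work}

Under Hypotheses \ref{h:env}--\ref{h:serv}, a fast environment can be averaged out of the quenched blocking probability exactly when $n\ep\log n\to0$. As $n\ep$ grows, the environment first multiplies Erlang's formula by an explicit random factor, then changes its exponent, and finally makes blocking at a fixed time superpolynomially unlikely. None of these asymptotics depends on the service law beyond its mean.

Our results concern a fixed time after a start in the averaged equilibrium. They do not cover the steady state of the modulated system, for which Lemma \ref{l:stab} would have to be replaced by an estimate that is uniform in time. We also have no closed form for $\gamma$. It would be interesting to extend \eqref{eq:intro} to time-varying staffing and to loss networks.

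\appendix
\section{Proofs of Lemmas \ref{l:rate}--\ref{l:push}}\label{s:app}

Let $H=\sup h$. Then $G'\le H$ and $R\le Hn$, and $G'=h\bar G$ is Lipschitz.

\begin{proof}[Proof of Lemma \ref{l:rate}]
Write $K=K(\vp)$. Give every arrival a service time, whether or not it is admitted. Let $Q_\infty$ and $R_\infty$ be the occupancy and the total hazard rate of the resulting infinite server queue, with the same initial customers. The difference $Q_\infty-Q$ counts the rejected customers still present in that queue. It starts at zero and increases only at loss epochs, where it equals $Q_\infty-n$. Hence, on $[0,t]$,
\begin{equation}\label{eq:ghost}
0\le Q_\infty-Q\le\sup_{s\le t}(Q_\infty(s)-n)^+,\qquad0\le R_\infty-R\le H(Q_\infty-Q).
\end{equation}
It suffices to prove the stated moment bounds with $Q_\infty-a$ and $R_\infty-a$ in place of $Y$ and $R-a$, and the tail bound for both of these processes. The initial conditioning is on an event of probability bounded below, so we may remove it at the cost of a constant factor. The infinite server queue is then fed by a Poisson process on $(-\infty,t]$, with $\vp=1$ on the negative half-line.

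For fixed $s$, both $Q_\infty(s)$ and $R_\infty(s)$ are sums of bounded functions over a Poisson process, with variance $O(n)$. Their means are
\[
a+a\int_0^s\bar G(s-u)(\vp(u)-1)\dd u\qquad\text{and}\qquad a+a\int_0^sG'(s-u)(\vp(u)-1)\dd u .
\]
Integration by parts shows that both equal $a+O(K\sqrt n)$. The arrivals and the departures of the infinite server queue are each Poisson processes, so Doob's inequality gives $E_\vp\sup_{s\le t}(Q_\infty(s)-a)^2\lesssim K^2n$. This proves the moment bounds.

Let $K\le y\le\sqrt n$. By Bernstein's inequality, at each point of a grid of mesh $1/n$ both variables are within $Cy\sqrt n$ of $a$, except with probability $O(e^{-y^2})$. The numbers of arrivals and of departures in a grid cell are Poisson with bounded means, so they exceed $y\sqrt n$ with probability $O(e^{-y^2})$. The total number of customers seen in $[0,t]$ is $O(n)$ except with probability $e^{-n}$. As $h$ is Lipschitz, aging then changes $R_\infty$ by $O(1)$ within a cell. A union bound completes the proof.
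\end{proof}

\begin{proof}[Proof of Lemma \ref{l:stab}]
Give both systems the same initial customers, with the same residual service times. Obtain $A$ and $\tilde A$ as time changes of one unit Poisson process. With probability $1-O(1/n)$, that process has at most $C(r+\ell)$ points in every subinterval of $[0,Cn]$ of length $r$. On this event $\sup_{s\le t}|A(s)-\tilde A(s)|\le C(r+\ell)$.

Give the $k$th \emph{admitted} customer the same service time $\omega_k$ in both systems. Let $\alpha_k,\tilde\alpha_k$ be its admission times, set to $\infty$ if it is not admitted by time $t$. They are determined by the arrivals, the initial state and $\omega_1,\dots,\omega_{k-1}$. Let $J=A-L$ and $\tilde J=\tilde A-\tilde L$ count admissions. For fixed $s\le t$, let $\mathcal I_k$ be the interval between $(s-\alpha_k)^+$ and $(s-\tilde\alpha_k)^+$. Then
\[
|D(s)-\tilde D(s)|\le\sum_k\one_{\{\omega_k\in\mathcal I_k\}},\qquad\sum_k|\mathcal I_k|=\int_0^s|J-\tilde J|\dd u .
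\]
Given the variables that precede $\omega_k$, the event $\{\omega_k\in\mathcal I_k\}$ has probability at most $H|\mathcal I_k|$. Hence $\exp\sum_{k\le j}(\one_{\{\omega_k\in\mathcal I_k\}}-2H|\mathcal I_k|)$ is a supermartingale in $j$. We apply Markov's inequality at the points of a grid of mesh $1/n$. Since the departure rates are at most $Hn$, with probability $1-O(1/n)$ neither system has more than $C\ell$ departures in any cell. Therefore, with probability $1-O(1/n)$,
\begin{equation}\label{eq:DD}
|D(s)-\tilde D(s)|\le2H\int_0^s|J-\tilde J|\dd u+C\ell\qquad\text{for all }s\le t.
\end{equation}
We have $L(s)=\sup_{u\le s}(Q(0)+A(u)-D(u)-n)^+$, and likewise for $\tilde L$. It follows that
\[
|J(s)-\tilde J(s)|\le C(r+\ell)+2H\int_0^s|J-\tilde J|\dd u .
\]
Gronwall's lemma, \eqref{eq:DD} and $Y=n-Q(0)-J+D$ prove the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:push}]
Let $t'=t-\delta$, $u_0=t-r_0$ and $K_1=\Lambda K$, where the constants $r_0\in(0,t)$ and $\Lambda\ge1$ are chosen below. Increase the intensity to
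\[
\tilde\vp(u)=\vp(u)+\frac{K_1}{\sqrt{n(t-u)}}\,\one_{[u_0,t']}(u).
\]
For large $n$ we have $\tilde\vp\le1+\max\psi$, $K(\vp)\lesssim K$ and $K(\tilde\vp)\lesssim K_1$. There is a constant $C_1$, independent of $r_0$ and $\Lambda$, such that the following bounds hold together with $P_{\tilde\vp}$-probability at least $1/2$:
\begin{gather*}
Y(u_0)\le C_1K\sqrt n,\qquad\int_{u_0}^{t'}(R-a)^2\dd u\le C_1^2r_0K_1^2n,\\
(D-A)(u,t']-\int_u^{t'}(R-a\tilde\vp)\le C_1K\sqrt{n(t-u)}\qquad(u_0\le u\le t').
\end{gather*}
The first two follow from Lemma \ref{l:rate} and Markov's inequality, since $\tilde\vp=\vp$ before $u_0$. The third concerns a martingale whose bracket grows at rate $O(n)$. By Doob's inequality, it fails on a given dyadic range of $t-u$ with probability $O((C_1K)^{-2})$, and there are $O(\log\ell)=O(K)$ such ranges.

On this event, the Cauchy--Schwarz inequality, the hypothesis on $\vp$ and $2a\ge n$ give, for $u_0\le u\le t'$,
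\[
\frac{(D-A)(u,t']}{\sqrt n}\le\big((C_1+2)K+C_1\sqrt{r_0}\,K_1\big)\sqrt{t-u}-K_1\big(\sqrt{t-u}-\sqrt\delta\big).
\]
Choose $r_0$ small and then $\Lambda$ large, so that the right side is at most $K_1(\sqrt\delta-\frac12\sqrt{t-u})$ and $C_1K\le\frac12K_1\sqrt{r_0}$. Then \eqref{eq:skor} gives $Y(t')\le K_1\sqrt{n\delta}$.

Finally, apply \eqref{eq:renyi} with $q=2$. Here
\[
\mathcal D_2=a\int_{u_0}^{t'}\frac{(\tilde\vp-\vp)^2}{\vp}\dd u\lesssim K^2\log\ell,
\]
so $P_\vp\big(Y(t')\le K_1\sqrt{n\delta}\big)\ge\frac14e^{-\mathcal D_2}\ge\exp(-CK^2\log\ell)$.
\end{proof}

\end{document}
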